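# Beating Square-Root Regret against Inertial Attackers on Generic Utility Tables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a defender who deploys one of $n$ defenses in each of $T$ rounds, observes only its own utility, and knows neither the utility table nor the attacks. The attacker is a black box that changes its attack with probability at most $\epsilon$ per round. Existing regret bounds for this model are of order $\sqrt T$.

Suppose that utilities are observed exactly, no defense gives two attacks the same utility, the switching probability is exactly $\epsilon$, and the attacker sees defenses with a delay of order $\ln T$. We prove that, for fixed $\epsilon$ and up to logarithmic factors, the minimax regret over tables with any number of attacks is
$$n^{1-\beta}T^{\beta},\qquad \beta=\min\Big\{\frac12,\ \frac{\ln(1-\epsilon)}{\ln\epsilon}\Big\}.$$
The exponent is below $1/2$ precisely when $\epsilon<(3-\sqrt5)/2$.

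On a fixed table with distinct entries, we obtain regret $O(\ln T)$ for every $\epsilon<1/2$. This holds with exact utilities against a fully adaptive attacker, and with noisy utilities against an attacker delayed by one round. The threshold $1/2$ cannot be raised.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, security, theory

**Keywords:** Adaptive cyber defense, adversarial bandits, inertia, minimax regret

## 1. INTRODUCTION

An adaptive cyber defense must be chosen with little information. The defender sees how well its current configuration performs. It does not see which attack is running, or how another configuration would have fared.

Zhu, Hu and Liu [19] modeled this situation with an unknown utility table and an attacker of a particular form. In each round the attacker repeats its attack with probability $1-\epsilon_a(t)$, and otherwise consults an unspecified algorithm. For vanishing $\epsilon_a(t)$ they designed a defender that seeks the best response. For a persistent attacker, whose rate does not vanish, they settled for the pure min-max defense.

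An adversarial bandit algorithm [1] does better against persistent attackers: it matches the best fixed defense up to a regret of order $\sqrt T$. That guarantee makes no use of the attacker's inertia. It is not evident that inertia can help, since the attacker still makes a linear number of arbitrary changes.

In this paper, we determine how much it helps. Whenever the defender hesitates between defenses that perform differently, inertia lets it profit from the difference. This profit can pay for learning.

**Contributions.** Section 3 gives the precise assumptions.

- We find the minimax regret exponent when the number of attacks is unrestricted. Assume exact utilities, distinct entries in each row of the table, switching probability exactly $\epsilon$, and an attacker delay of order $\ln T$. The regret is then $n^{1-\beta}T^\beta$ up to logarithmic factors and a factor depending on $\epsilon$ (Theorems 4.1 and 6.1). Every exponent in $(0,1/2]$ occurs.

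- We obtain regret $O(n\ln T/((1-2\epsilon)\Delta^2))$ from noisy utilities (Theorem 4.2). Here the switching probability is at most $\epsilon<1/2$, the delay is one round, and any two defenses differ by at least $\Delta$ against each attack.

- We obtain regret $O(mn\ln T/(1-2\epsilon)^2)$ against a fully adaptive attacker with $m$ attacks and switching probability at most $\epsilon<1/2$ (Theorem 5.1). This needs exact utilities and distinct entries in each row.

- We show that the order $\ln T$ in Theorem 5.1 is optimal. We also show that regret of order $\sqrt T$ returns if $\epsilon>1/2$, if ties are allowed, or if the exact rate in the first result is replaced by an upper bound (Proposition 6.1).

## 2. RELATED WORK

Playing an unknown game from payoffs alone goes back to Baños [3] and Megiddo [13]. Auer et al. [1] proved that the regret against unrestricted opponents is $\tilde\Theta(\sqrt{nT})$. Recent work obtains polylogarithmic bounds for weaker benchmarks. Maiti et al. [12] and Zhang [18] compete with the value of the game when the opponent's actions are observed. Ito et al. [11] compete with the pure min-max value. For the best fixed action in hindsight, [12] proves an $\Omega(\sqrt T)$ lower bound in every $2\times2$ game with a unique, fully mixed equilibrium. We keep the best fixed action as the benchmark, keep the attacks hidden, and use the inertia in the model of [19].

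The closest bandit results are the path-length bounds of Wei and Luo [17] and Bubeck et al. [5]. The latter give $\tilde O(\sqrt{n\epsilon T}+n)$ here, so their exponent is $1/2$ for every fixed $\epsilon$. Qian and Wei [14] study exactly observed losses with few changes, where the optimal rates are again square roots. Logarithmic or constant regret is available when an oracle supplies hints before each decision [4, 8]. Our defender has no such oracle.

We borrow several tools.

- Predicting by the previous loss vector is the optimistic method [15]. The negative variance term in Lemma 3.1 is a relative of the one used by Daskalakis et al. [6] for self-play.
- Keeping a successful action is Robbins's rule [16]. Bubeck et al. [5] combine a form of it with the log-barrier update [9, 17].
- Section 5 uses the fixed-share update [10].
- In Section 6, hiding a gap behind fluctuations common to all actions follows [7], and freezing the opponent to prevent negative regret follows [2].

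To our knowledge, the exponent $\beta$, the alternation test that attains it, and the logarithmic bounds under inertia are new.

## 3. PROBLEM FORMULATION

### 3.1 The system model

The defenses are $\mathcal D=\{1,\dots,n\}$ with $n\ge2$, and $\mathcal A$ is a set of $m$ attacks. The table $U:\mathcal D\times\mathcal A\to[0,1]$ has one row per defense. As in [19], the defender minimizes utility. The horizon is $T\ge2n$.

In round $t$ the players simultaneously choose $d(t)$ and $a(t)$. Write $\ell_t\triangleq U(\cdot,a(t))$. The defender observes a number $u(t)\in[0,1]$. Utilities are *exact* if $u(t)=\ell_t(d(t))$. They are *noisy* if $u(t)$ is drawn afresh, with that mean, from a law determined by $(d(t),a(t))$.

All randomness comes from independent seeds. The seed $\xi_t$ belongs to the attacker, and $\omega_t$ supplies the defender's draws and the noise in round $t$. Let $\mathcal H_t$ be generated by the seeds up to round $t$. The attacker may know $U$ and the defender's algorithm.

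- The attacker is *$\epsilon$-inertial* if $\mathbb P(a(t+1)\ne a(t)\mid\mathcal H_t)\le\epsilon$ for all $t$. It is *$\epsilon$-steady* if equality always holds.
- It has *delay $k$* if $a(t)$ is a function of $\xi_1,\dots,\xi_t$ and of the pairs $(d(s),u(s))$ with $s\le t-k-1$. Delay $0$ means fully adaptive. An *oblivious* attacker uses only its own seeds, and so has every delay.

Delay $k$ has the following consequence:
$$\text{given }\mathcal H_{s-1},\quad (a(s),\dots,a(s+k))\text{ is independent of }(\omega_s,\dots,\omega_{s+k}).\tag{1}$$

The table is *row-distinct* if $U(d,a)\ne U(d,a')$ whenever $a\ne a'$. It is *$\Delta$-separated* if $|U(d,a)-U(d',a)|\ge\Delta>0$ whenever $d\ne d'$. Almost every table has both properties, for some $\Delta$.

### 3.2 Adaptive cyber defense

The defender knows $n$, $T$ and $\epsilon\in(0,1)$, but not $m$ or $U$. Its regret, measured on the attacks actually launched, is
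$$R_T\triangleq\max_{d\in\mathcal D}\ \mathbb E\sum_{t=1}^T\big(u(t)-\ell_t(d)\big).$$
Averaging over a min-max strategy shows that $R_T$ also bounds the total expected excess over the mixed value of the game, and hence over the pure min-max value.

Put $\theta\triangleq1-\epsilon$ and $\gamma\triangleq1-2\epsilon$. For a distribution $p$ on $\mathcal D$, let $\mathrm{Var}_p$ and $\mathrm{Cov}_p$ be the variance and covariance of vectors viewed as functions on $\mathcal D$. All our upper bounds use the following lemma.

**Lemma 3.1.** *Let the attacker be $\epsilon$-inertial with $\epsilon<1/2$. Let $\pi_t$ be $\mathcal H_t$-measurable distributions with $\pi_t\le(1+\gamma)\pi_{t+1}$ coordinatewise. Then*
$$\sum_{t=1}^{T-1}\mathbb E\,\mathrm{Cov}_{\pi_t}(\ell_t,\ell_{t+1})\ge\frac\gamma2\sum_{t=1}^T\mathbb E\,\mathrm{Var}_{\pi_t}(\ell_t)-1.$$

*Proof:* Let $W_t=\mathrm{Var}_{\pi_t}(\ell_t)\le1/4$ and
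$$X_t=\mathrm{Cov}_{\pi_t}(\ell_t,\ell_{t+1})+\tfrac12\mathrm{Var}_{\pi_t}(\ell_{t+1}).$$
If the attack is repeated, then $X_t=\frac32W_t$. In every case $X_t\ge-\frac12W_t$, because $\mathrm{Var}_{\pi_t}(\ell_t+\ell_{t+1})\ge0$. Hence $\mathbb E[X_t\mid\mathcal H_t]\ge(\frac12+\gamma)W_t$.

Since $\mathrm{Var}_p(x)=\min_c\sum_ip_i(x_i-c)^2$, we have $\mathrm{Var}_{\pi_t}(\ell_{t+1})\le(1+\gamma)W_{t+1}$. Therefore
$$\mathbb E\,\mathrm{Cov}_{\pi_t}(\ell_t,\ell_{t+1})\ge(\tfrac12+\gamma)\,\mathbb EW_t-\tfrac{1+\gamma}2\,\mathbb EW_{t+1}.$$
Sum over $t$ and use $(\frac12+\gamma)W_T\le1$. •

### 3.3 A motivating example

In the Heartbleed example of [19], a defense is a layout of guard pages, and an attack specifies a starting page and a read length. The number of attacks can far exceed the number of defense cycles, so bounds that do not depend on $m$ are of interest. Section 4 provides them. For $\epsilon=0.01$, $0.1$ and $0.25$, the exponent $\beta$ is about $0.002$, $0.046$ and $0.208$.

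Distinct entries are an idealization when utilities are computed from counts. The random tables used in the experiments of [19] have distinct entries almost surely.

## 4. ALTERNATING REINFORCEMENT LEARNING ALGORITHM

### 4.1 Algorithm

The defender keeps a distribution $p_t$ over defenses and starts two kinds of activity at random times.

A *reinforcement* samples a defense and keeps it for one more round with probability one minus its utility. This earns the covariance in Lemma 3.1.

A *test* alternates between two sampled defenses for $k+1$ rounds. It is accepted only if each defense returns the same utility every time. A steady attacker leaves a test undisturbed with probability $\theta^k$. To get a misleading test accepted on a row-distinct table, it must switch in every round, which has probability $\epsilon^k$.

For a positive distribution $p$, an index $i$ and $|y|\le1/4$, let $\mathrm{step}(p,i,y)$ be the positive distribution $p'$ with
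$$\frac1{p'_j}=\frac1{p_j}+\frac y{p_i}\mathbf 1\{j=i\}-\nu .$$
The normalizing number $\nu$ exists and is unique by monotonicity.

**Algorithm 1: Alternating reinforcement learning algorithm**

The parameters are an integer $k\ge0$ and $\lambda\in(0,1/4]$. Set $\bar k=\max\{k,1\}$ and $q=1/(4\bar k)$, and let $p_1$ be uniform. In round $t$:

1. Mark the round *test* with probability $q$, mark it *reinforce* with probability $q$, and otherwise leave it unmarked. Independently, draw two independent samples $I_t,J_t$ from $p_t$. Let $s\le t$ be the latest marked round, if there is one.
2. If $s$ is marked *test* and $t\le s+k$, deploy $I_s$ when $t-s$ is even and $J_s$ when it is odd.
3. If $s$ is marked *reinforce* and $t=s+1$, deploy $I_s$ with probability $1-u(s)$, and $I_t$ otherwise.
4. In all other cases deploy $I_t$.
5. Accept the test if $s$ is marked *test*, $t=s+k$, and $u(r+2)=u(r)$ for all $s\le r\le t-2$. In that case set $p_{t+1}=\mathrm{step}(p_t,I_s,\lambda Y_s)$, where $Y_s=u(s)-u(s+1)$ if $k\ge1$ and $Y_s=u(s)$ if $k=0$. Otherwise set $p_{t+1}=p_t$.

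A new mark cancels any activity in progress. So $p_t=p_s$ throughout an activity started at $s$.

### 4.2 Analysis

Write $V_t\triangleq\mathrm{Var}_{p_t}(\ell_t)$. Let $e_i$ be the $i$th unit vector, and define
$$B(w,p)\triangleq\sum_j\Big(\frac{w_j}{p_j}-1-\ln\frac{w_j}{p_j}\Big)\ge0.$$
We first record the log-barrier estimates in the form we need.

**Lemma 4.1.** *Let $p'=\mathrm{step}(p,i,y)$ with $|y|\le\lambda\le1/4$. Then $p'\ge(1-2\lambda)p$, and for every positive distribution $w$,*
$$y\,(1-w_i/p_i)\le B(w,p)-B(w,p')+y^2\|e_i-p\|_2^2 .$$

*Proof:* The coordinates cannot all increase or all decrease. So if $y\ge0$, then $\nu\ge0$, and $p_j/p'_j\le1+\lambda$ for all $j$.

If $y<0$, the same reason gives $y/p_i\le\nu\le0$. Coordinate $i$ then gains between $0$ and $2\lambda p_i$, and no other coordinate gains. A coordinate with $p_j\ge p_i$ therefore loses at most $2\lambda p_j$. A coordinate with $p_j<p_i$ has $p_j/p'_j=1+|\nu|p_j\le1+\lambda$. This proves the first assertion.

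Let $z=(y/p_i)e_i$. The definition of $p'$ gives
$$\langle p-w,z\rangle=B(w,p)-B(w,p')+\langle p-p',z\rangle-B(p',p).$$
Put $r_j=p'_j/p_j$ and $x=y(e_i-p)$. Since $p-p'$ sums to zero, the last two terms equal
$$\sum_j\big[x_j(1-r_j)-(r_j-1-\ln r_j)\big].$$
Maximizing over $r_j$ bounds each summand by $x_j-\ln(1+x_j)\le x_j^2$. •

The next lemma measures the profit from reinforcement.

**Lemma 4.2.** *Let the attacker be $\epsilon$-inertial with $\epsilon<1/2$ and delay $\bar k$, and let $\lambda\le\gamma/4$. With exact or noisy utilities,*
$$\mathbb E\sum_{t=1}^Tu(t)\le\mathbb E\sum_{t=1}^T\langle p_t,\ell_t\rangle-\frac{\gamma}{16\bar k}\sum_{t=1}^T\mathbb EV_t+1.$$

*Proof:* The marks determine which of Lines 2–4 applies in round $t$. In Line 4, the conditional mean of $u(t)$ is $\langle p_t,\ell_t\rangle$.

In Lines 2 and 3, condition on $\mathcal H_{s-1}$ and on the marks and attacks of rounds $s,\dots,t$. By (1), the samples still have law $p_s=p_t$. So Line 2 also gives mean $\langle p_t,\ell_t\rangle$. Line 3 gives mean
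$$\sum_ip_s(i)\big[(1-\ell_s(i))\,\ell_t(i)+\ell_s(i)\langle p_s,\ell_t\rangle\big]=\langle p_t,\ell_t\rangle-\mathrm{Cov}_{p_s}(\ell_s,\ell_{s+1}).$$
Line 3 applies in round $s+1$ with probability $q(1-2q)\in[1/(8\bar k),1]$, independently of $(p_s,\ell_s,\ell_{s+1})$. Lemma 4.1 gives $p_t\le(1+\gamma)p_{t+1}$, so Lemma 3.1 with $\pi_t=p_t$ completes the proof. •

Fix a defense $d$ and let $w=(1-1/T)e_d+p_1/T$. Then
$$\sum_t\langle w-e_d,\ell_t\rangle\le1,\qquad B(w,p_1)=-\sum_j\ln(nw_j)\le n\ln T.$$
Let $A_s$ be the event that a test starts at $s$ and is accepted. Summing Lemma 4.1 over the accepted tests yields
$$\sum_{s\le T-k}\mathbf 1_{A_s}Y_s\Big(1-\frac{w(I_s)}{p_s(I_s)}\Big)\le\frac{n\ln T}\lambda+\lambda\sum_{s\le T-k}\mathbf 1_{A_s}Y_s^2\,\|e_{I_s}-p_s\|_2^2.\tag{2}$$

The following theorem is our main upper bound. It involves neither the number of attacks nor any gap between utilities.

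**Theorem 4.1.** *Let $\epsilon\le(3-\sqrt5)/2$ and $\beta=\ln(1-\epsilon)/\ln\epsilon$. Set $k=\lceil\ln(T/n)/\ln(1/\epsilon)\rceil$ and $\lambda=1/(320k)$. Suppose utilities are exact, $U$ is row-distinct, and the attacker is $\epsilon$-steady with delay $k$. Then, for an absolute constant $C$, Algorithm 1 satisfies*
$$R_T\le C\,n^{1-\beta}T^\beta\ln^3T .$$

*Proof:* Let $\sigma=q(1-2q)^k\ge1/(8k)$ be the probability that round $s$ is marked *test* and the next $k$ rounds are unmarked. Call this event $E_s$.

*Claim 1: $A_s=E_s\cap(C_s\cup F_s)$, where $C_s$ is the event that $a(s),\dots,a(s+k)$ is constant, and $F_s$ is the event that it alternates between two different attacks.*

On $E_s$, rounds $r$ and $r+2$ of the test use the same defense. Since $U$ is row-distinct, $u(r+2)=u(r)$ holds if and only if $a(r+2)=a(r)$. This proves the claim.

By steadiness, $\mathbb P(C_s\mid\mathcal H_s)=\theta^k$ and $\mathbb P(F_s\mid\mathcal H_s)\le\epsilon^k$.

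*Claim 2: With $g_s=\langle p_s-w,\ell_s\rangle$,*
$$\mathbb E\Big[\mathbf 1_{A_s}Y_s\Big(1-\frac{w(I_s)}{p_s(I_s)}\Big)\Big]\ge\sigma(\theta^k\,\mathbb Eg_s-\epsilon^k),\qquad \mathbb E[\mathbf 1_{A_s}Y_s^2]\le\sigma(2\theta^k\,\mathbb EV_s+\epsilon^k).$$

Condition on $\mathcal H_{s-1}$, on $E_s$, and on the attacks in rounds $s,\dots,s+k$. By Claim 1 this determines whether $A_s$ occurs. By (1), $I_s$ and $J_s$ remain independent with law $p_s$.

We have $Y_s=\ell_s(I_s)-\ell_{s+1}(J_s)$, and $1-w(I_s)/p_s(I_s)$ has mean zero. Their product therefore has conditional mean $g_s\in[-1,1]$. The conditional mean of $Y_s^2$ is $2V_s$ on $C_s$ and at most $1$ on $F_s$. Finally, $E_s$ is independent of $\mathcal H_{s-1}$ and these attacks jointly, and $g_s,V_s$ are $\mathcal H_s$-measurable. The claim follows.

Take expectations in (2), use $\|e_i-p\|_2^2\le2$, and divide by $\sigma\theta^k$:
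$$\sum_{s\le T-k}\mathbb Eg_s\le\frac{n\ln T}{\lambda\sigma\theta^k}+4\lambda\sum_{s=1}^T\mathbb EV_s+2T\Big(\frac\epsilon\theta\Big)^k.$$
Here $\gamma\ge\sqrt5-2>1/5$, so $4\lambda\le\gamma/(16k)$. Lemma 4.2 thus cancels the variance term. The last $k$ rounds contribute at most $k$, and we obtain
$$R_T\le\big(2560\,k^2n\ln T+2T\epsilon^k\big)\theta^{-k}+k+2.$$
The choice of $k$ gives $T\epsilon^k\le n$, $\theta^{-k}\le2(T/n)^\beta$ and $k=O(\ln T)$. •

When defenses are separated, no alternation is needed and noise is allowed.

**Theorem 4.2.** *Suppose $U$ is $\Delta$-separated and the attacker is $\epsilon$-inertial with $\epsilon<1/2$ and delay $1$. With exact or noisy utilities, Algorithm 1 with $k=0$ and $\lambda\le\gamma\Delta^2/32$ satisfies $R_T\le4n\ln T/\lambda+2$. The choice $\lambda=\gamma\Delta^2/32$ gives*
$$R_T\le\frac{128\,n\ln T}{(1-2\epsilon)\Delta^2}+2 .$$

*Proof:* Now $A_s$ is just the event that $s$ is marked *test*. It has probability $1/4$. Given this event, $\mathcal H_{s-1}$ and $a(s)$, the summand on the left of (2) has mean $\langle p_s-w,\ell_s\rangle$. The mean of $\|e_{I_s}-p_s\|_2^2$ is
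$$\sum_{i\ne j}p_s(i)p_s(j)\le\frac1{\Delta^2}\sum_{i,j}p_s(i)p_s(j)\big(\ell_s(i)-\ell_s(j)\big)^2=\frac{2V_s}{\Delta^2}.$$
So (2) gives
$$\sum_s\mathbb E\langle p_s-w,\ell_s\rangle\le\frac{4n\ln T}{\lambda}+\frac{2\lambda}{\Delta^2}\sum_s\mathbb EV_s.$$
Since $2\lambda/\Delta^2\le\gamma/16$, Lemma 4.2 cancels the last term. •

**Remark 4.1.** The choice $\lambda=1/\ln T$ requires no knowledge of $\epsilon$ or $\Delta$. It gives $R_T\le4n\ln^2T+2$ once $\ln T\ge32/(\gamma\Delta^2)$. •

## 5. DECODING REINFORCEMENT LEARNING ALGORITHM

We now remove the delay, at the price of a dependence on $m$. This covers every attacker of [19] whose exploration rates stay at most $\epsilon<1/2$.

### 5.1 Algorithm

On a row-distinct table, one utility identifies the attack. The defender learns the rest of that attack's column by trying other defenses immediately afterwards and taking majority votes.

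It keeps a list $L(x,j)$ for each utility $x$ seen under defense $1$ and each defense $j\ne1$. It also keeps a set of stored vectors. All of these start empty.

**Algorithm 2: Decoding reinforcement learning algorithm**

Set $N=\lceil4\gamma^{-2}\ln T\rceil$, $\eta=\gamma/4$ and $d(1)=1$, and let $p_1$ be uniform. After observing $u(t)$:

1. If round $t-1$ was unresolved and $d(t-1)=1$, put $x=u(t-1)$ and append $u(t)$ to $L(x,d(t))$. If every list $L(x,j)$ now has $N$ entries, store the vector whose first coordinate is $x$ and whose $j$th coordinate is a most frequent entry of $L(x,j)$.
2. If some stored vector has $d(t)$th coordinate $u(t)$, call the round *resolved* and let $\hat\ell_t$ be the first such vector. Otherwise call it *unresolved* and let $\hat\ell_t=0$.
3. With $Z_t=\sum_ip_t(i)e^{-\eta\hat\ell_t(i)}$, set
$$p_{t+1}(i)=\Big(1-\frac1T\Big)\frac{p_t(i)e^{-\eta\hat\ell_t(i)}}{Z_t}+\frac1{nT}.$$
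4. If the round is resolved, choose $d(t+1)=i$ with probability $p_{t+1}(i)\big(1-\hat\ell_t(i)+\langle p_{t+1},\hat\ell_t\rangle\big)$.
5. If it is unresolved and $d(t)\ne1$, set $d(t+1)=1$. If it is unresolved and $d(t)=1$, let $d(t+1)$ be the least $j\neq 1$ with $|L(u(t),j)|<N$.

Such a $j$ exists in Line 5, since otherwise a vector with first coordinate $u(t)$ would have been stored.

### 5.2 Analysis

Call round $t$ *faulty* if it is unresolved or $\hat\ell_t\ne\ell_t$. Let $F$ be the number of faulty rounds.

**Assumption 5.1.** *Utilities are exact, $U$ is row-distinct, and the attacker is $\epsilon$-inertial with $\epsilon<1/2$.*

**Lemma 5.1.** *Under Assumption 5.1, $\mathbb EF\le4mnN$.*

*Proof:* Whether $L(U(1,a),j)$ receives an entry in round $t$ is determined by $\mathcal H_{t-1}$. The entry equals $U(j,a)$ unless the attacker has just switched. By the Azuma–Hoeffding inequality, the probability that the list fills without a strict majority of correct entries is at most $e^{-N\gamma^2/2}\le T^{-2}$. So with probability at least $1-mn/T^2$, every stored vector is a column of $U$. In that case no resolved round is faulty.

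Each unresolved round with $d(t)=1$ claims a new position in a list. There are therefore at most $m(n-1)N$ such rounds.

Consider an unresolved round $t<T$ with $d(t)\ne1$ at which all stored vectors are columns of $U$. The column of $a(t)$ is not stored, and nothing is stored in round $t+1$. With conditional probability at least $1/2$ the attack is repeated, and then round $t+1$ is unresolved with $d(t+1)=1$. The expected number of these rounds $t$ is thus at most $2m(n-1)N$.

Altogether, $\mathbb EF\le3m(n-1)N+1+mn/T\le4mnN$. •

The following theorem allows the benchmark to change over time and to be chosen in hindsight.

**Theorem 5.1.** *Let Assumption 5.1 hold. Let $d^*_1,\dots,d^*_T$ be any defenses, possibly depending on the whole play, and let $S$ be the number of changes in this sequence. Then, for an absolute constant $C$, Algorithm 2 satisfies*
$$\mathbb E\sum_{t=1}^T\big(u(t)-\ell_t(d^*_t)\big)\le\frac{C\,mn\ln T}{\gamma^2}+\frac{4\,\mathbb E[S]\ln(nT)}\gamma .$$
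*In particular, $R_T\le Cmn\ln T/(1-2\epsilon)^2$.*

*Proof:* The bound is trivial if $T<4/\gamma$. Otherwise $p_{t+1}\ge(1-1/T)e^{-\eta}p_t\ge(1-\gamma/2)p_t$, so $p_t\le(1+\gamma)p_{t+1}$. Put $W_t=\mathrm{Var}_{p_{t+1}}(\ell_t)$.

Set $d^*_{T+1}=d^*_T$. By Line 3,
$$p_{t+1}(d^*_{t+1})\ge c_t\,p_t(d^*_t)\,e^{-\eta\hat\ell_t(d^*_t)}/Z_t,$$
where $c_t=1/(nT)$ at a change and $c_t=1-1/T$ otherwise. Multiply these inequalities and use $(1-1/T)^T\ge1/4\ge1/T$ to get
$$-\sum_t\ln Z_t\le\eta\sum_t\hat\ell_t(d^*_t)+(S+1)\ln(nT).$$
The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $-\ln Z_t\ge\eta\langle p_t,\hat\ell_t\rangle-\eta^2\mathrm{Var}_{p_t}(\hat\ell_t)$.

Divide by $\eta$ and replace $\hat\ell_t$ by $\ell_t$, at a cost of at most $3$ per faulty round. Since $\eta\,\mathrm{Var}_{p_t}(\ell_t)\le\frac\gamma2W_t$, we obtain
$$\sum_t\big(\langle p_t,\ell_t\rangle-\ell_t(d^*_t)\big)\le\frac{4(S+1)\ln(nT)}\gamma+\frac\gamma2\sum_tW_t+3F.\tag{3}$$

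If round $t$ is not faulty, Line 4 shows that the mean of $u(t+1)$ given $\mathcal H_t$ and $a(t+1)$ is
$$\langle p_{t+1},\ell_{t+1}\rangle-\mathrm{Cov}_{p_{t+1}}(\ell_t,\ell_{t+1}).$$
This expression is always an average of the entries of $\ell_{t+1}$. So after a faulty round, $u(t+1)$ exceeds it by at most $1$. Lemma 3.1 with $\pi_t=p_{t+1}$ now gives
$$\mathbb E\sum_tu(t)\le\mathbb E\sum_t\langle p_t,\ell_t\rangle-\frac\gamma2\sum_t\mathbb EW_t+\mathbb EF+2.$$
Add the expectation of (3). The variance terms cancel, and Lemma 5.1 finishes the proof. •

**Remark 5.1.** Fix a best response to each attack and let $d^*_t$ be the one for $a(t)$. If the switching probabilities are $\epsilon_a(t)\le\epsilon$, then $\mathbb ES\le\sum_{t<T}\epsilon_a(t)$. So one algorithm addresses both regimes of [19]. Its regret is logarithmic against persistent attackers, and its average excess over the best response vanishes when $\sum_{t<T}\epsilon_a(t)=o(T/\ln T)$. •

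## 6. LOWER BOUNDS

Utilities are exact throughout this section. The symbols $c_\epsilon$ and $C_\epsilon$ denote positive constants depending only on $\epsilon$.

### 6.1 The exponent is optimal

**Theorem 6.1.** *Let $\epsilon\in(0,1)$ and $\beta=\min\{1/2,\ln(1-\epsilon)/\ln\epsilon\}$. For every defender there are a row-distinct table with at most $2T$ attacks and an oblivious $\epsilon$-steady Markov attacker such that*
$$R_T\ge c_\epsilon\,\frac{n^{1-\beta}T^\beta}{\ln^2T}.$$

Theorem 4.1 matches this bound up to logarithmic factors when $\epsilon\le(3-\sqrt5)/2$. For larger $\epsilon$ we have $\beta=1/2$, and the bound $R_T=O(\sqrt{nT\ln n})$ of Exp3 [1] matches it.

*Proof:* Let $\rho=\min\{\epsilon,\theta^2\}$, so that $\theta=\rho^\beta$. Set
$$k=\Big\lceil\frac{\ln(T/n)}{\ln(1/\rho)}\Big\rceil,\qquad\kappa=\frac1{k+1},\qquad c=\frac{\theta\epsilon}{1440},\qquad\delta=\frac ck\Big(\frac\rho\theta\Big)^k.$$

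*The construction.* The attacks form groups $g=1,\dots,T$. Group $g$ uses only the *low* utility $b_g=2^{-g-1}$ and the *high* utility $b_g+1/2$. The attacker visits the groups in cyclic order and switches with probability $\epsilon$ in each round. There are two kinds of group.

- A *decoy* has two attacks, one low for all defenses and one high for all defenses. The attacker enters at a uniformly chosen one. At each switch it leaves the group with probability $\kappa$, and otherwise moves to the other attack.
- A group of *type $i$* has a single attack, which is low for defense $i$ and high for the others. Type $0$ is high for all defenses. The attacker leaves at its first switch.

Under hypothesis $i\in\{0,\dots,n\}$, each group is independently of type $i$ with probability $\delta$, and is a decoy otherwise. Every resulting table is row-distinct. Given the table, the attacker is an oblivious $\epsilon$-steady Markov chain.

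We bound the regret averaged over $i\ge1$ and over the table. For this we may fix the defender's seeds and extend its play arbitrarily beyond round $T$.

Call the first visit to a group an *episode*. Its *transcript* $o$ is the string of lows and highs observed. Given the earlier transcripts, each defense in an episode is determined by the preceding part of $o$.

Suppose $o$ has length $L$ and $j$ changes of symbol. Its probability in a decoy is
$$\Gamma(o)=\tfrac12\,\theta^{L-1-j}\big(\epsilon(1-\kappa)\big)^j\epsilon\kappa .$$
In a group of type $i$, exactly one string of each length $L$ can occur, and it has probability $\theta^{L-1}\epsilon$. Call this law $Q_i$. Under hypothesis $i$, the conditional law of the next transcript is $P_i=(1-\delta)\Gamma+\delta Q_i$.

Since $P_i\ge\Gamma/2$ and $(1-\kappa)^k\ge1/e$, for all $i,i'$ we have
$$Q_{i'}(o)\le22k\,(\theta/\rho)^j\,P_i(o)\qquad\text{whenever }j\le k.\tag{4}$$

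*Claim 1: Whatever the earlier transcripts, $\sum_{i=1}^n\mathrm{KL}(P_0\|P_i)\le n/(32T)$.*

Let $\tau_i$ be the first position at which the defender deploys $i$ when it sees only highs. Let $\phi_i=\theta^{\tau_i-1}$, with $\phi_i=0$ if there is no such position. The finite $\tau_i$ are distinct, so $\sum_i\phi_i\le1/\epsilon$. We use
$$\mathrm{KL}(P_0\|P_i)\le\sum_o\frac{(P_0(o)-P_i(o))^2}{P_i(o)}=\delta^2\sum_o\frac{(Q_0(o)-Q_i(o))^2}{P_i(o)}.$$
The laws $Q_0$ and $Q_i$ agree on strings shorter than $\tau_i$, and have disjoint supports among the other strings.

The all-high strings of length at least $\tau_i$ have $Q_0$-mass $\phi_i$. By (4) they contribute at most $22k\delta^2\phi_i$.

For $r\ge1$, the type-$i$ string of length $\tau_i-1+r$ has $Q_i$-mass $\phi_i\theta^{r-1}\epsilon$ and at most $r$ changes. We apply (4) when $r\le k$, and $P_i\ge\delta Q_i$ when $r>k$. As $\theta/\rho\ge\theta^2/\rho\ge1$, this gives
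$$\begin{aligned}\mathrm{KL}(P_0\|P_i)&\le\phi_i\Big[22k\delta^2\Big(1+\sum_{r=1}^k\theta^{r-1}\epsilon\,(\theta/\rho)^r\Big)+\delta\theta^k\Big]\\&\le\phi_i\Big[\frac{44}\theta k^2\delta^2\Big(\frac{\theta^2}\rho\Big)^k+\delta\theta^k\Big]\le\frac{45c}\theta\,\phi_i\,\rho^k .\end{aligned}$$
Sum over $i$ and use $\rho^k\le n/T$. This proves the claim.

Let $M=\lceil\epsilon T/(4(k+1))\rceil\le T$. Let $G_i$ count those of the first $M$ episodes that start by round $T$ with a defense other than $i$.

*Claim 2: $\frac1n\sum_{i=1}^n\mathbb E_iG_i\ge M/4$.*

An episode has mean length at most $(k+1)/\epsilon$. By Markov's inequality, episode $M$ starts by round $T$ with probability at least $3/4$. Hence
$$\frac1n\sum_{i=1}^n\mathbb E_0G_i\ge\Big(1-\frac1n\Big)\frac{3M}4\ge\frac{3M}8.$$
Consider the laws of the first $M$ transcripts under hypotheses $0$ and $i$. By Claim 1 and the chain rule, their divergence is at most $1/32$ on average over $i$. By Pinsker's and Jensen's inequalities, their average total variation distance is at most $1/8$. Since $G_i\in[0,M]$ is a function of these transcripts, the claim follows.

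Under hypothesis $i$, defense $i$ is a best response to every attack. The type of a group is independent of the starting time and the first defense of its episode. So the expected regret under hypothesis $i$ is at least $\frac\delta2\mathbb E_iG_i$.

By Claim 2, some table has $R_T\ge\delta M/8$. Finally, $\rho^k\ge\rho n/T$, $\theta^{-k}\ge(T/n)^\beta$ and $k\le C_\epsilon\ln T$. These give the stated bound. •

### 6.2 Sharpness of the other conditions

**Proposition 6.1.** *Let $n=2$, and let $T$ be large in terms of $\epsilon$. The following hold for every defender.*

*(a) If $\epsilon>1/2$, an oblivious $\epsilon$-inertial attacker forces $R_T\ge c_\epsilon\sqrt T$ on a fixed table that is row-distinct and $1$-separated.*

*(b) For every $\epsilon\in(0,1)$, an oblivious $\epsilon$-inertial attacker forces $R_T\ge c_\epsilon\sqrt T$ on some row-distinct table with at most $2T$ attacks. The same holds on a fixed $2\times4$ table with ties.*

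*(c) If $\epsilon\le1/2$, a fully adaptive $\epsilon$-inertial attacker forces $R_T\ge c_\epsilon\ln T$ on one of two fixed row-distinct $2\times2$ tables.*

*Proof:* (a) Take the $2\times2$ identity table. Let the attacks be independent with probabilities $1/2\pm\delta$, in either order, where $\delta=c_\epsilon/\sqrt T\le\epsilon-1/2$. For small $c_\epsilon$, the two laws of the attack sequence are within total variation distance $1/2$. Under one of them the worse defense is therefore used at least $T/4$ times in expectation, at a cost of $2\delta$ each time.

(b) We modify the construction of Theorem 6.1. Take $\kappa=1/2$ and $\delta=c_\epsilon/\sqrt T\le1/4$. Choose an integer $h\geq 1$ with $\theta^h(h+1/\epsilon)\le\epsilon/100$. In a *slow* group, the attacker declines its first $h$ opportunities to switch.

Under hypothesis $i\in\{1,2\}$, a group is of type $i$ with probability $\delta$, slow of type $3-i$ with probability $\delta\theta^h$, and a decoy otherwise. The transcript laws are
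$$P_i=(1-\delta-\delta\theta^h)\Gamma+\delta Q_i+\delta Q_{3-i}\mathbf 1\{L>h\}.$$
Thus $P_1-P_2=\delta(Q_1-Q_2)\mathbf 1\{L\le h\}$. On these finitely many strings, $\Gamma$ is bounded below by a constant depending only on $\epsilon$. So $\mathrm{KL}(P_1\|P_2)\le C_\epsilon\delta^2$.

For small $c_\epsilon$, the laws of the first $M=\lceil\epsilon T/12\rceil$ transcripts are within total variation distance $1/8$. An episode has mean length at most $3/\epsilon$. As in Claim 2, $\mathbb E_1G_1+\mathbb E_2G_2\ge3M/4-M/8$, so $\mathbb E_iG_i\ge M/4$ for some $i$.

The defender can outperform defense $i$ only in slow groups, and there by at most $1/2$ per round. The expected total length of the slow episodes is at most $\delta\epsilon T/100$. Hence the regret is at least
$$\frac\delta2\Big(\frac{\epsilon T}{48}-\frac{\epsilon T}{100}\Big),$$
which is of order $\sqrt T$.

For the fixed table, set every $b_g=0$, take the four columns in $\{0,1/2\}^2$, and let the attacker draw the groups privately. The argument is unchanged.

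(c) Consider
$$U=\begin{pmatrix}0.8&0\\1&0.2\end{pmatrix},\qquad U'=\begin{pmatrix}0.8&0\\0.2&1\end{pmatrix}.$$
Take the Markov chain that leaves attack $1$ with probability $\epsilon/3$ and attack $2$ with probability $\epsilon$, started from its stationary law $(3/4,1/4)$. Suppose the defender's regret is at most $R$ on both tables against all $\epsilon$-inertial attackers, where $R\ge1$. Put $N=\lceil10R\rceil$.

On $U$, each use of defense $2$ costs $0.2$. Against the chain, it is therefore used at most $N$ times with probability at least $1/2$.

On $U'$, let the attacker follow the chain until the round $\tau$ in which defense $2$ is used for the $(N+1)$st time, with $\tau=T$ if there is no such round. Afterwards the attacker still leaves attack $2$ with probability $\epsilon$, but never leaves attack $1$.

A history with at most $N$ uses of defense $2$ determines an attack path under each table. The two paths differ in at most $N$ rounds. Their probabilities thus differ in at most $2N$ factors, each lying in $[\epsilon/3,1]$. Hence, on $U'$,
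$$\mathbb E\tau\ge\tfrac12T(\epsilon/3)^{2N}.$$

Let $f=U'(1,\cdot)-U'(2,\cdot)=(0.6,-1)$. The function $f-0.2$ is an eigenfunction of the chain with eigenvalue $1-4\epsilon/3$. Optional stopping gives
$$\mathbb E\sum_{t\le\tau}f(a(t))\ge0.2\,\mathbb E\tau-1.2/\epsilon.$$
The regret against defense $2$ up to $\tau$ is at least this sum minus $N+1$. After $\tau$, it decreases by at most $1/\epsilon$ in expectation. Therefore
$$R\ge0.1\,T(\epsilon/3)^{2N}-N-1-3/\epsilon,$$
which forces $R\ge c_\epsilon\ln T$. •

## 7. DISCUSSION AND CONCLUSIONS

Inertia changes the order of the regret even when the attacker never stops exploring. Two different thresholds appear.

The threshold $1/2$ concerns profit. Below it, a difference between defenses is more likely to persist than to be reversed. This gives logarithmic regret on fixed generic tables under the assumptions of Theorem 4.2 or 5.1.

The threshold $(3-\sqrt5)/2$ concerns verification. An attacker with many attacks can imitate a difference between two defenses by moving all utilities together. A real difference survives $k$ rounds with probability $(1-\epsilon)^k$, while an imitation survives alternation with probability at most $\epsilon^k$. Theorems 4.1 and 6.1 show that these two rates determine the minimax exponent against steady, delayed attackers on row-distinct tables with exact utilities.

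Three questions remain open here: the exact logarithmic factor in the minimax regret, the boundary case $\epsilon=1/2$ on a fixed table, and the minimax regret against steady attackers with no delay and arbitrarily many attacks.
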